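\documentclass[twocolumn]{revtex4}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qf}{\mathrm{Q}_f}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{One example of each label makes quantum queries robust to result noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An oracle that silently skips a constant fraction of its calls, or whose
result qubit is depolarized before and after each call, is known to give
no quantum speed-up for search. We show that this obstruction disappears
once the learner knows one input with each label. We assume a noiseless
learner and a Boolean oracle whose noise is independent between calls
and depends on the query only through its label. For any fixed noise of
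this kind that leaves the oracle dependent on the function, the two
examples let every bounded-error quantum query algorithm run with only a
constant factor more queries. In particular, one known marked item
restores Grover's speed-up for finding another. For the two noise models
above, at fixed rates, we also determine up to constants the query
complexity of every partial function when no examples are given. It is
the noiseless complexity plus a one-time classical search cost. Finally,
we let all qubits be depolarized before and after each call. For every
$\alpha>0$ and a small enough known constant rate, a random function
with $N^{1/3}$ marked items among $N$ can be learned from
$N^{2/3+\alpha}$ queries, although finding a lone marked item takes
$\Omega(N)$.
\end{abstract}

\maketitle

\section{Introduction}

Error correction protects operations that we know how to encode. An
oracle is an operation that we do not know, and it may have to be called
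on bare qubits. Cross, Smith, and Smolin showed that this need not be
fatal: parity functions remain easy to learn from noisy quantum
examples \cite{css}. They pointed out that noise on the result qubit is
especially harmless there, since their learner makes almost no use of
that qubit. For algorithms that chain many queries together, the
evidence has pointed the other way. Regev and Schiff proved that search
among $N$ items takes $\Omega(N)$ queries if each call is silently
skipped with constant probability \cite{rs}. Rosmanis proved the same
when the result qubit alone is depolarized before and after each call
\cite{ros24}, and when a call depolarizes all of its registers at once
with constant probability \cite{ros23}.

The known remedies are either costly or specialized. Bounded errors that
can be run backwards are cheap to remove \cite{hmw,bnrw}, but
decoherence is not of that kind. Lolck, Man\v{c}inska, and Paraashar
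simulate $T$ ideal queries with $O(T^3\log T)$ calls to the faulty
oracle of Regev and Schiff \cite{lmp}, which preserves only super-cubic
speed-ups. Agarwal, Rao, and Song relate noisy query complexity to
fractional block sensitivity, and observe that skipped calls can be
detected when the input has a special padded form \cite{ars}. Shen and
Choi distill an ideal query, at a cost of a small power of $N$, from
queries followed by weak depolarizing noise on every qubit \cite{sc}.
They also allow noise before the query if the learner can divide it into
short pulses.

Here we show that, given two labeled examples, \emph{every} quantum
query algorithm can ignore its result qubit. Throughout, the learner's
own operations are perfect and the noise is independent between calls.
By result noise we mean any noise that depends on the query only through
its label. Suppose the learner knows one input labeled $0$ and one
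labeled $1$, and the noisy oracle depends on the function at all. Then
any bounded-error algorithm with $T$ ideal queries can be run with
$O(T)$ noisy ones, with a constant that depends only on the noise
(Theorem~\ref{thm:main}). The lower bounds for skipped calls and for a
depolarized result qubit therefore measure only the difficulty of
finding the \emph{first} marked item. For these two models we turn this
statement into a formula, tight up to constants at any fixed rate, for
the query complexity of every partial function
(Theorem~\ref{thm:char}). The method also gives a polynomial speed-up in
queries for learning random sparse functions when every qubit is
depolarized on both sides of the oracle, at a small known constant rate
(Theorem~\ref{thm:depol}).

The known inputs cannot simply be used to test whether a call worked,
because a call accepts only one input. We use them as decoys. Coherence
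is lost when the environment learns the label of the query, so we bury
that label in a string of decoy labels that looks random. Independent
random decoys dilute the leak only polynomially. The main idea is that a
branch of the computation which has already obtained the label can
choose later decoys so as to cancel the leak. What remains is
exponentially small.

Section~\ref{sec:def} fixes the models. Section~\ref{sec:meas} treats an
oracle whose result is correct but classical, and
Section~\ref{sec:noise} treats noisy oracles. Section~\ref{sec:conc}
discusses what remains open.

\section{Definitions}\label{sec:def}

A \emph{concept} is a function $f:\{0,1\}^n\to\{0,1\}$. We call $f(x)$
the \emph{label} of $x$, call $x$ \emph{marked} if its label is $1$, and
put $N=2^n$. The ideal \emph{quantum membership oracle}
\begin{equation}
\Qf:\ket{x,c}\mapsto\ket{x,c\oplus f(x)}
\end{equation}
acts on a \emph{query register} and a \emph{result qubit}. Let $\Pi_b$
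project the query register onto the strings with label $b$. We will use
the phase oracle and the labeling isometry
\begin{equation}
P_f=\Pi_0-\Pi_1,\quad W_f=\Pi_0\otimes\ket0+\Pi_1\otimes\ket1 .
\end{equation}
Operators act as the identity on registers that are not shown. A
\emph{reference pair} consists of strings $x_0,x_1$, known to the
learner, with $f(x_0)=0$ and $f(x_1)=1$.

An \emph{oracle with result noise} applies an isometry
\begin{equation}
V_f=\Pi_0\otimes V_0+\Pi_1\otimes V_1 .\label{eq:model}
\end{equation}
Here $V_0$ and $V_1$ are fixed isometries from a $d$-dimensional result
register, usually a qubit, to an output register and a fresh
environment. The environment is then lost. We define
\begin{equation}
\kappa=\frac{1}{4d}\,\mathrm{Tr}\left[(V_0-V_1)^\dagger(V_0-V_1)\right].
\end{equation}
If $\kappa=0$, the oracle does not depend on $f$ and is useless.

This model allows any channel $\mathcal N$ on the result qubit before
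$\Qf$ and any channel on it afterwards. In that case
$\kappa=\bra{-}\mathcal N(I/2)\ket{-}$, which is $1/2$ whenever
$\mathcal N$ is unital. The \emph{depolarized-result oracle} takes both
channels to be $D_\eta(\rho)=(1-2\eta)\rho+\eta I$. The model also
includes the \emph{faulty oracle}, which applies the identity with
probability $p$ and $\Qf$ otherwise, without saying which \cite{rs,lmp}.
It has
\begin{equation}
V_b=\sqrt{1-p}\,X^b\otimes\ket0+\sqrt p\,I\otimes\ket1
\end{equation}
and $\kappa=(1-p)/2$.

Reference~\cite{css} makes a classical oracle from a quantum one by
dephasing all of its inputs and outputs. If we dephase only the result
qubit, we obtain a \emph{measured query}. It performs the projective
measurement $\{\Pi_0,\Pi_1\}$ on the query register and announces the
outcome.

A \emph{problem} is a nonconstant function $F$ defined on some class of
concepts. Exact learning is the case $F(f)=f$. The query complexity of
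$F$ for a given oracle is the least number of calls that suffices to
output $F(f)$ with probability at least $2/3$ for every $f$ in the
class. For the ideal oracle we denote it by $Q(F)$.

\section{Learning from measured queries}\label{sec:meas}

A measured query destroys all coherence between the two labels. We now
show that, given a reference pair, it is nevertheless as useful as an
ideal query.

It helps to start with a classical puzzle. We want to learn $b=f(x)$
while an eavesdropper sees the answer to each of our $k$ queries. Choose
a time $t\in\{1,\dots,k\}$ with probability $2^{t-1}/(2^k-1)$. Before
time $t$, query $x_0$ or $x_1$ at random. At time $t$, query $x$. After
time $t$, query $x_{1-b}$. Then $t$ is the position of the last $b$
among the answers, and every string that contains a $b$ occurs with
probability exactly $1/(2^k-1)$. The eavesdropper sees an almost
uniform string, whatever $b$ is. Running this strategy with $t$ in
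superposition gives the following.

\begin{lemma}\label{lem:label}
Given a reference pair, $k\ge2$ measured queries implement $W_f$
exactly, apart from a flagged failure of probability $1/(2^k-1)$.
\end{lemma}

\emph{Proof.} Let $u$ be the input state. Append a clock in the state
$\sum_{t=1}^k\sqrt{2^{t-1}/(2^k-1)}\,\ket t$. In step $j=1,\dots,k$,
controlled on the clock $t$ and on the string $x$ in the query register,
prepare a probe register in the state
\begin{equation}
\begin{cases}
(\ket{x_0}+\ket{x_1})/\sqrt2 & \text{if } j<t,\\
\ket{x} & \text{if } j=t,\\
\ket{x_{1-y_t}} & \text{if } j>t.
\end{cases}
\end{equation}
Here $y_1,\dots,y_{j-1}$ are the earlier outcomes. Apply a measured
query to the probe and call the outcome $y_j$. In the three cases the
probe now holds $x_{y_j}$, $x$, and $x_{1-y_t}$, so controlled bit flips
reset it.

Fix the outcomes $y=(y_1,\dots,y_k)$. The steps $j<t$ multiply the
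amplitude of the branch $(x,t)$ by $2^{-(t-1)/2}$. The remaining steps
annihilate it unless $y_t=f(x)$ and $y_j=1-y_t$ for all $j>t$, and
otherwise leave it alone. Let $t_b$ be the last position of $b$ in $y$.
If $y$ is not constant, the unnormalized final state is
\begin{equation}
\frac{\Pi_0u\otimes\ket{t_0}+\Pi_1u\otimes\ket{t_1}}{\sqrt{2^k-1}} .
\end{equation}
The positions $t_0\ne t_1$ are known, so relabeling the clock yields
$W_fu$. Each of the $2^k-2$ nonconstant strings has probability
$1/(2^k-1)$. We declare failure if $y$ is constant. \done

To obtain $\Qf$, apply $W_f$, add the new qubit to the result qubit, and
remove the new qubit by measuring it in the Hadamard basis, as in
measurement-based uncomputation \cite{gidney}. Write
$\bra{h_s}=(\bra0+(-1)^s\bra1)/\sqrt2$. Since
\begin{equation}
\bra{h_s}W_f=P_f^s/\sqrt2,\label{eq:phase}
\end{equation}
the outcome $s$ is a fair coin, and we have applied $P_f^s\Qf$. If
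$s=1$, repeat $W_f$ and the measurement until the outcome is $1$ again,
which cancels the phase. This uses $W_f$ at most twice on average. Hence
$\Qf$ costs at most $2k$ measured queries on average, and is exact apart
from a flagged failure of probability at most $2/(2^k-1)$.

Replacing each of $T$ queries in this way costs a factor of $\log T$. To
remove that factor we keep a small part of the state permanently
supplied with labels and reuse it as a source of decoys. The use of a
history state as a catalyst that need not actually be prepared is due to
Belovs, Jeffery, and Yolcu \cite{by,bjy}. The labeled copy of the
catalyst is the new ingredient.

\begin{lemma}\label{lem:const}
Given a reference pair and $0<\epsilon<1$, the output state of any
algorithm with $T\ge1$ ideal queries can be prepared to trace distance
$\epsilon$ with at most $4\lceil 8T/\epsilon^2\rceil$ measured queries.
\end{lemma}

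\emph{Proof.} Up to Hadamard gates, $\Qf$ is a controlled $P_f$. A
controlled $P_f$ is one call to $P_f$, with $x_0$ swapped in when the
control is off. After deferring measurements, we may thus write the
algorithm as $\psi_{t+1}=U_tP_f\psi_t$ for $t=1,\dots,T$ on a space
$\mathcal H$. The state $\psi_1$ and the unitaries $U_t$ are known.

Put $L=\lceil8T/\epsilon^2\rceil$ and
$\mathcal B=\mathbb C^T\otimes\mathcal H$. We work in
\begin{equation}
(\mathbb C^L\otimes\mathcal H)\ \oplus\ \mathcal B\ \oplus\
(\mathcal B\otimes\mathbb C^2)
\end{equation}
and write vectors as triples. The first summand has $L$ \emph{slots},
the second has $T$ \emph{stages}, and the third has an extra label
qubit. Define
\begin{align}
\xi_i&=\sum_{j\le i}\ket j\psi_{T+1}+\sum_{j>i}\ket j\psi_1,\qquad
c=\sum_{t=1}^T\ket t\psi_t,\\
\Psi_i&=(\xi_i,\ c,\ W_fc)/\sqrt{L+2T}.
\end{align}
We describe a round that uses one measured query and takes $\Psi_i$ to
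$\Psi_i$ or $\Psi_{i+1}$ with equal probability, telling us which. We
drop the normalization factor.

First prepare a probe. It is $(\ket{x_0}+\ket{x_1})/\sqrt2$ in the first
summand, a copy of the queried string in the second, and
$\ket{x_{1-b}}$ in the third, where $b$ is the value of the label qubit.
Apply a measured query to the probe, obtaining $y$, and reset the probe
as before. The unnormalized state is
\begin{equation}
\left(\xi_i/\sqrt2,\ \ \Pi_yc,\ \ \Pi_{1-y}c\otimes\ket{1-y}\right).
\end{equation}
Exchange the second summand with the subspace $\mathcal B\otimes\ket y$
of the third. For either value of $y$ this gives
$(\xi_i/\sqrt2,\,0,\,W_fc)$.

Next perform the measurement with Kraus operators
\begin{equation}
M_s(\xi,u,v)=\frac1{\sqrt2}\left(\xi,\ \bra{h_s}v,\ \frac{v}{\sqrt2}\right),
\quad s=0,1,
\end{equation}
completed by the projector $M_2$ onto the second summand. These satisfy
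$\sum_sM_s^\dagger M_s=I$. On our state the outcome $2$ never occurs,
and by Eq.~(\ref{eq:phase}) the outcome $s\in\{0,1\}$ leaves
$\frac12(\xi_i,\,P_f^sc,\,W_fc)$. Thus $y$ and $s$ are independent fair
coins.

Unless $s=1$, do nothing more. If $s=1$, \emph{advance} by the following
unitary. It moves slot $i+1$ to stage $1$, stage $t$ to stage $t+1$ for
$t<T$, and stage $T$ to slot $i+1$, applying $U_t$ to whatever leaves
stage $t$. It takes $(\xi_i,P_fc,W_fc)$ to $(\xi_{i+1},c,W_fc)$, as
required.

Run rounds until $L$ advances or $4L$ rounds have occurred, and output
the register $\mathcal H$, which is a factor of all three summands.
Starting from $\Psi_0$, we reach $\Psi_L$ except with probability
$e^{-L/2}$, by Hoeffding's inequality \cite{hoeffding}. The output of
$\Psi_L$ is within trace distance $2T/L$ of $\psi_{T+1}$.

We cannot prepare $\Psi_0$, so we start from the known state
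$(\xi_0,0,0)/\sqrt L$. Its trace distance from $\Psi_0$ is at most
$\sqrt{2T/L}$. The whole procedure is a quantum channel and cannot
increase this distance. The total error is at most
\begin{equation}
\sqrt{2T/L}+2T/L+e^{-L/2}\le
\frac\epsilon2+\frac{\epsilon^2}4+\frac{\epsilon^2}4\le\epsilon .
\end{equation}
\done

\section{Learning from noisy queries}\label{sec:noise}

We first treat result noise when a reference pair is given, and then
find the price of starting without one. After that we add noise to the
query register.

\subsection{Result noise}

For a classical learner, result noise ranges from a nuisance to a
complete barrier. Random flips of the result raise the cost of computing
the parity of all $N$ labels from $N$ to $\Theta(N\log N)$ \cite{frpu},
and a result that is always erased makes queries worthless. A quantum
learner with a reference pair pays a constant factor in both cases.

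\begin{theorem}\label{thm:main}
Suppose a noiseless learner has a reference pair and an oracle with
result noise, Eq.~(\ref{eq:model}), with $\kappa>0$. It need not know
$V_0$ or $V_1$. Let $0<\epsilon\le1/2$.
\begin{enumerate}
\item[(a)] It can apply $\Qf$ exactly, apart from a flagged failure of
probability at most $\epsilon$, with an expected
$O(\kappa^{-1}\log(1/\epsilon))$ calls and
$\mathrm{poly}(n,1/\kappa,\log(1/\epsilon))$ gates.
\item[(b)] It can simulate any algorithm with $T$ ideal queries to trace
distance $\epsilon$ with an expected $O(T/(\kappa\epsilon^2))$ calls.
\end{enumerate}
\end{theorem}

\emph{Proof.} By Section~\ref{sec:meas}, it suffices to implement a
measured query exactly with an expected $2/\kappa$ calls and $O(n)$
gates per call.

In every call, put half of a fresh maximally entangled state in the
result register, and discard both the other half and the output. A call
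on $\ket x$ then only appends a discarded state $\ket{\omega_{f(x)}}$,
where $\|\omega_0-\omega_1\|^2=4\kappa$.

We can now \emph{compare} the query register with a known string $z$.
Prepare a control qubit in $\ket+$. Send the query register to the
oracle if the control is $0$, and send $\ket z$ if it is $1$, using a
controlled swap before and after the call. This maps $\ket x$ to
\begin{equation}
\ket x\otimes\left(\ket+\frac{\omega_{f(x)}+\omega_{f(z)}}2
+\ket-\frac{\omega_{f(x)}-\omega_{f(z)}}2\right).\label{eq:compare}
\end{equation}
Measure the control in the Hadamard basis. The outcome $-$ has
probability $0$ if the two labels agree and $\kappa$ if they differ.

Compare the register with $x_0$ and $x_1$ alternately until the outcome
$-$ appears. If it appears against $x_b$, announce $y=1-b$. By
Eq.~(\ref{eq:compare}), each such sequence of outcomes acts as $\Pi_y$
tensored with a discarded vector that does not depend on $x$. For either
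label the process stops with probability one, after at most $2/\kappa$
calls on average. It is therefore exactly the measurement
$\{\Pi_0,\Pi_1\}$. \done

For the faulty oracle, $x_0$ comes for free. Add a symbol $\bot$ to the
domain and give it label $0$. When $\bot$ is queried, swap the result
qubit with an ancilla in $\ket+$ for the duration of the call. Since
$\Qf$ fixes $\ket x\ket+$, this realizes the faulty oracle of the
extended concept. So if one of two marked items is known, Grover's
algorithm \cite{grover} finds the other with $O(\sqrt N/(1-p))$ faulty
queries.

Faulty oracles for functions with many output bits are covered too. In
the Hadamard basis of the result register, the ideal oracle is the phase
oracle of the concept $(x,c)\mapsto c\cdot f(x)\bmod2$. Its faulty
version has the form (\ref{eq:model}) with $d=1$ and $\kappa=1-p$, and
one known nonzero value of $f$ supplies a reference pair. For instance,
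element distinctness takes $O(N^{2/3})$ faulty queries at fixed $p<1$,
as it does ideally \cite{ambainis}: either the first two values collide
or one of them is nonzero.

\subsection{Starting without examples}

A learner with no reference pair can look for one, and fall back on a
default answer if it sees only one label. For $b\in\{0,1\}$ define
\begin{equation}
\tau_b(F)=\min_{a,\,\mu}\ \max_{f:\,F(f)\ne a}\
\frac1{\mathrm{Pr}_{x\sim\mu}[f(x)\ne b]} ,
\end{equation}
where $a$ ranges over answers and $\mu$ over distributions on strings.
Sampling $O(\tau_b)$ strings from the best $\mu$ is likely to reveal a
label other than $b$ unless the answer is $a$. We have
$1\le\tau_b\le N$. This classical search turns out to be the entire cost
of the noise.

\begin{theorem}\label{thm:char}
Fix $0<p<1$ and $0<\eta<1/2$. For a noiseless learner, the query
complexity of every problem $F$ is
\begin{equation}
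\Theta\big(Q(F)+\tau_0(F)\big)
\end{equation}
with the faulty oracle, and
\begin{equation}
\Theta\big(Q(F)+\tau_0(F)+\tau_1(F)\big)
\end{equation}
with the depolarized-result oracle. The constants depend only on $p$ or
$\eta$.
\end{theorem}

The new part is the upper bound. The lower bound adapts the argument of
Regev and Schiff \cite{rs}. If the class contains the constant concept
$b$, then $\tau_b$ is the fractional block sensitivity of $F$ at that
concept; see \cite{ars} for the role of this measure in noisy query
complexity.

\emph{Proof.} For the upper bound, pick a string $z$ and find $b=f(z)$
with error $1/20$ by repeating a classical query $O(1)$ times. For the
faulty oracle take $z=\bot$ and $b=0$ instead. Let $(a,\mu)$ attain
$\tau_b$. Compare $z$ with $\lceil3\tau_b/\kappa\rceil$ independent
samples from $\mu$, as in Eq.~(\ref{eq:compare}). If the outcome $-$
never appears, answer $a$. When $F(f)\ne a$, this happens with
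probability at most $e^{-3}<1/20$. If $-$ appears, we have a reference
pair. Apply Theorem~\ref{thm:main}(b) with $\epsilon=1/20$ to an ideal
algorithm of error $1/20$, and stop it after twenty times the bound on
its expected cost. The total error is at most $1/4$.

For the lower bound, an ideal query can simulate a noisy one, so $Q(F)$
calls are necessary. Now fix $b$, with $b=0$ for the faulty oracle. We
claim that, after handing the learner part of the environment, a call
for the constant concept $b$ is an isometry $J$, while a call for $f$
has a Kraus operator $A$ with
\begin{equation}
A(I-\Pi)=J(I-\Pi),\qquad\|A\Pi\|\le\lambda.\label{eq:kraus}
\end{equation}
Here $\Pi\le\Pi_{1-b}$ is a projector, $\lambda<1$ depends only on the
noise rate, and the ranges of $A\Pi$ and $J\Pi$ are orthogonal to that
of $J(I-\Pi)$.

For the faulty oracle take $J=I$ and $\Pi=\Pi_1\otimes\ket-\bra-$. A
call multiplies the coherence between $\Pi$ and $I-\Pi$ by $2p-1$. Its
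Kraus operators can thus be chosen as $A=I-\Pi+(2p-1)\Pi$ and a multiple
of $\Pi$, so $\lambda=|2p-1|$.

For the depolarized-result oracle, let $\pi$ be the joint distribution
of the Pauli errors before and after $\Qf$. Let a superscript $Z$ denote
the effect of multiplying both errors by $Z$. Since $\pi$ has full
support, for small enough $0<\zeta<1/2$ the vector
$\tilde\pi=((1-\zeta)\pi-\zeta\pi^Z)/(1-2\zeta)$ is a distribution, and
$\pi=(1-\zeta)\tilde\pi+\zeta\tilde\pi^Z$. Now $Z\Qf Z=P_f\Qf$. A call
therefore applies $P_f$ with probability $\zeta$, followed by the oracle
with errors $\tilde\pi$. Give the learner the environment of the latter,
so that it becomes an isometry
$\Pi_0\otimes\tilde V_0+\Pi_1\otimes\tilde V_1$. The claim holds with
$J=I\otimes\tilde V_b$, $\Pi=\Pi_{1-b}$, $\lambda=1-2\zeta$, and
$A=\Pi_b\otimes\tilde V_b+\lambda\Pi_{1-b}\otimes\tilde V_{1-b}$.

For any vectors $\phi,\psi$, put $\Delta=\phi-\psi$. By
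Eq.~(\ref{eq:kraus}) and the Cauchy--Schwarz inequality,
\begin{align}
\|A\phi-J\psi\|^2
&\le\|(I-\Pi)\Delta\|^2\nonumber\\
&\quad+\big(\lambda\|\Pi\Delta\|+2\|\Pi\psi\|\big)^2\nonumber\\
&\le\|\Delta\|^2+\frac{4\|\Pi\psi\|^2}{1-\lambda^2}.\label{eq:step}
\end{align}
Take a $T$-query algorithm for $F$ with its measurements deferred, and
run it on the constant concept $b$. Let $\psi$ be its final state, $a$
its most likely answer, and $\mu$ the distribution of the queried string
averaged over the $T$ calls. Let $\phi$ be the final vector when every
$J$ is replaced by $A$. Summing Eq.~(\ref{eq:step}) over the calls gives
\begin{equation}
\|\phi-\psi\|^2\le\frac{4T}{1-\lambda^2}\,
\mathrm{Pr}_{x\sim\mu}[f(x)\ne b].
\end{equation}
Suppose $F(f)\ne a$, and let $\Sigma$ project onto the answers other
than $F(f)$. Then $\|\Sigma\psi\|^2\ge1/2$. The true final state for $f$
dominates $\ket\phi\bra\phi$, so $\|\Sigma\phi\|^2\le1/3$. Hence
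$\|\phi-\psi\|>1/8$ for every such $f$, and
$T\ge(1-\lambda^2)\tau_b/256$. \done

Three examples show how the formula behaves. An AND of $\sqrt N$ ORs,
each on $\sqrt N$ labels, has $\tau_0,\tau_1\le\sqrt N$ by uniform
sampling. It keeps its ideal complexity $O(\sqrt N)$ \cite{hmw},
although a single OR has no speed-up. The parity of all labels costs
$\Theta(N)$ with a depolarized result. The corresponding classical
oracle needs $\Theta(N\log N)$ calls, so here the noise creates an
asymptotic advantage, as reversible errors were known to do \cite{bnrw}.
Lastly, learning a concept with exactly $M\le\sqrt N$ marked items has
$Q=\Theta(\sqrt{NM})$ \cite{grover,nw}, $\tau_0=\Theta(N/M)$, and
$\tau_1=O(1)$. Its noisy complexity is
\begin{equation}
\Theta\left(\sqrt{NM}+N/M\right).\label{eq:sparse}
\end{equation}
Finding all of $N^{1/3}$ marked items is much cheaper than finding a
lone one.

\subsection{Depolarizing noise on every qubit}

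We now apply $D_\eta$ to each of the $n+1$ qubits, both before and after
$\Qf$. This is no longer result noise. The environment learns part of
the query, and the oracle usually evaluates $f$ at the wrong string. A
classical learner needs $\Omega(N)$ queries to identify a random sparse
concept even without noise. For a lone marked item and any fixed
$\eta>0$, so does a quantum learner \cite{ros24}. With more marked
items, Eq.~(\ref{eq:sparse}) nearly survives.

\begin{theorem}\label{thm:depol}
For all $0<\beta<1/2$ and $\alpha>0$ there is an $\eta_0>0$ with the
following property. Let $f$ be uniformly random among concepts with
$M=\lceil N^\beta\rceil$ marked items. Let every qubit be depolarized
before and after each call at a known rate $\eta\le\eta_0$. For large
$n$, a noiseless learner with no examples identifies $f$ with
probability $1-o(1)$ using at most
\begin{equation}
N^{\max\{1-\beta,\ (1+\beta)/2\}+\alpha}
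\end{equation}
calls. No bound on its gate count is claimed.
\end{theorem}

For $\eta>0$ the exponent is optimal up to $\alpha$. Indeed, a learner
with the depolarized-result oracle could permute the inputs at random
and add the remaining noise itself, so Eq.~(\ref{eq:sparse}) is a lower
bound.

The learner first finds a short list of marked items by brute force. It
uses them as decoys to build nearly ideal queries, and then runs
Grover's algorithm for the rest. The true query is made only rarely
among the decoys, as in the weak queries of \cite{sc} and the
square-root law of covert communication \cite{bgt}. The remaining leak
is cancelled by the strategy of Section~\ref{sec:meas}. The rest of this
subsection is the proof.

\medskip\noindent\emph{Parameters.}
Let $h_2$ be the binary entropy. Choose $0<\nu\le1/8$ with
$8h_2(4\nu)\le\min\{\alpha,\beta,1-2\beta\}$, and set
\begin{gather}
r=\lfloor\nu n\rfloor,\qquad K=\sum_{i\le4r}\binom ni,\\
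\eta_0=2^{-1-4/\nu},\qquad\delta=N^{-4}.
\end{gather}
For large $n$ we have $N^\nu\le K\le N^{h_2(4\nu)}$.

The noise applies $X$, $Y$, or $Z$ to each qubit with probability
$\eta/2$ each. One layer of it hits more than $r$ query qubits with
probability at most $2^n(2\eta)^{r+1}\le N^{-3}$. We will make fewer
than $N^2$ calls. At a cost of $o(1)$ in success probability, we
therefore condition every layer on hitting at most $r$ query qubits.

Except with probability $M^2K/N=o(1)$, the marked items are more than
$2r$ apart in Hamming distance. We assume this from now on. Call a
string $w$ \emph{isolated} if no marked item other than $w$ lies within
distance $r$ of it. All marked items are isolated.

\medskip\noindent\emph{Plain queries.}
A \emph{plain query} to $w$ sends $\ket{w,0}$ to the oracle. Let $q(e)$
be the probability that the first noise layer flips exactly the query
bits $e$. Then $q(0)\ge(1-2\eta)^n\ge N^{-\nu}\ge1/K$. Deleting the $X$
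and $Y$ factors from an error shows that
$q(e)\le(\eta/(1-2\eta))^{|e|}q(0)$, which is at most $q(0)/2$ for
$e\ne0$. The result bit is $1$ with probability
\begin{equation}
2\eta(1-\eta)+(1-2\eta)^2\sum_eq(e)f(w\oplus e).
\end{equation}
The sum has at most one nonzero term. It equals $q(0)$ if $w$ is marked
and is at most $q(0)/2$ otherwise. The two cases thus differ in
probability by at least $1/(4K)$. By Hoeffding's inequality, $m=96nK^2$
plain queries determine the label of any string with error at most
$\delta$. We call this \emph{testing} the string.

Purify the noise by letting the environment hold the names of the two
Pauli errors in superposition. For isolated $w$, the joint pure state
after a plain query depends on $f$ only through $b=f(w)$. Write
$\rho_{w,b}$ for its reduced state on the environment. If the errors on
the query register are $X^eZ^z$ and $X^{e'}Z^{z'}$, the output is
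\begin{equation}
(-1)^{(z\oplus z')\cdot w}\ket{w\oplus e\oplus e'}\otimes\ket\varphi,
\end{equation}
where $\varphi$ depends on the errors and on $b$ but not on $w$. Each
entry of $\rho_{w,b}$ is a constant times an inner product of two such
vectors. It is therefore a constant times a character
$(-1)^{z''\cdot w}$ with $|z''|\le4r$. Let $\chi(w)\in\{\pm1\}^K$ be the
vector of all these characters. We have shown that, for fixed $b$,
\begin{equation}
\rho_{w,b}\ \text{is a linear function of}\ \chi(w).\label{eq:linear}
\end{equation}

\medskip\noindent\emph{Reference lists.}
We need lists $R_0,R_1$ of isolated strings, with labels $0$ and $1$
respectively, such that
\begin{equation}
G_b=\frac1{|R_b|}\sum_{w\in R_b}\chi(w)\chi(w)^{\mathsf T}\ \ge\ I/2.
\label{eq:spread}
\end{equation}
Each list will have $16nK^2=o(M)$ entries. Choose $R_0$ uniformly at
random. With probability $1-O(nK^3M/N)=1-o(1)$, none of its strings is
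within distance $r$ of a marked item. To get $R_1$, test strings in
random order and keep the first $16nK^2$ marked ones. With probability
$1-o(1)$, all these tests are correct and the first
$\lceil32nK^2N/M\rceil$ of them suffice. We abort if they do not. This
stage costs $O(n^2K^4N/M)$ calls.

Because $f$ is random, the first $16nK^2$ marked strings are themselves
a uniformly random set. Each diagonal entry of $G_b$ is $1$, and each
other entry is a sample mean of a nontrivial character. Hoeffding's
inequality, which also holds without replacement, bounds all the latter
by $1/(2K)$ in absolute value, except with probability
$2K^2e^{-2n}=o(1)$. This gives Eq.~(\ref{eq:spread}).

\medskip\noindent\emph{Hiding a query.}
A \emph{decoy} is a uniform entry of a list chosen by a fair coin. Below,
$\E$ averages over independent decoys, and $\rho_w$ means
$\rho_{w,f(w)}$. For any string $x$ and bit $b$, define
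\begin{equation}
g(w)=\begin{cases}
2\,\chi(x)^{\mathsf T}G_b^{-1}\chi(w)& w\in R_b,\\
0& w\in R_{1-b}.\end{cases}
\end{equation}
Then $|g|\le4K$ and $\E[g(w)\chi(w)]=\chi(x)$. The constant character
gives $\E g=1$. If $x$ is isolated and has label $b$, then
Eq.~(\ref{eq:linear}) gives
\begin{equation}
\E[g(w)\rho_w]=\rho_{x,b}.\label{eq:mimic}
\end{equation}
To the environment, a query to $x$ is thus a signed mixture of decoys.

Put $k=4n$, $\theta=1/(16k^2K^2m)$, and $\ell=2m/\theta$. For decoys
$w_1,\dots,w_\ell$ let
\begin{equation}
\Lambda=\prod_{i=1}^\ell\big(1+\theta(g(w_i)-1)\big).
\end{equation}
Every factor is positive, and $\E\Lambda=1$. We use $1+s\le e^s$ and
Hoeffding's lemma: a mean-zero variable $Y$ confined to an interval of
length $8K$ has $\E e^{sY}\le e^{8s^2K^2}$. This gives
$\E\Lambda^k\le\exp(8k^2\theta^2K^2\ell)=e$. Writing
$s_+=\max\{s,0\}$, we get
\begin{equation}
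\E(\Lambda-2)_+\le2^{1-k}\,\E\Lambda^k\le6\delta.\label{eq:tail}
\end{equation}

We use three kinds of \emph{block}, each made of $\ell$ plain queries.
Let $x$ be isolated with label $b$.
\begin{enumerate}
\item An \emph{idle} block queries independent decoys. It leaves the
environment in the state
$\sigma=\E[\rho_{w_1}\otimes\cdots\otimes\rho_{w_\ell}]$.
\item A \emph{reading} block replaces each decoy by $x$ independently
with probability $\theta$. By Eq.~(\ref{eq:mimic}), it leaves
$\rho=\E[\Lambda\,\rho_{w_1}\otimes\cdots\otimes\rho_{w_\ell}]$. By the
Chernoff bound it queries $x$ at least $m$ times, except with
probability $e^{-m/4}\le\delta$. It therefore yields an estimate
$\hat b$ of $b$ with error at most $2\delta$.
\item A \emph{covering} block for $(x,b)$ draws the tuple of decoys with
its probability reweighted in proportion to $(2-\Lambda)_+$. Call the
state it leaves $\rho'$. The normalizing constant is
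$1+\E(\Lambda-2)_+$, so Eq.~(\ref{eq:tail}) gives
$\|\rho+\rho'-2\sigma\|_1\le12\delta$.
\end{enumerate}

Now run $k$ blocks. Choose $t$ with probability $2^{t-1}/(2^k-1)$. The
blocks before $t$ are idle, block $t$ is a reading block, and the later
ones are covering blocks for $(x,\hat b)$. Using $b$ in place of
$\hat b$ changes the final state by at most $2\delta$ in trace distance.
After that change, the state of the environment is
\begin{equation}
\frac{2^k}{2^k-1}\sum_{t=1}^k\sigma^{\otimes(t-1)}\otimes\frac\rho2
\otimes\Big(\frac{\rho'}2\Big)^{\otimes(k-t)}.
\end{equation}
Replacing $\rho/2$ by $\sigma-\rho'/2$ costs $O(\delta)$. The sum then
telescopes to $\sigma^{\otimes k}-(\rho'/2)^{\otimes k}$. Since
$2^{-k}=\delta$, the environment ends within $O(\delta)$ of
$\sigma^{\otimes k}$, a state that depends on neither $x$ nor $b$.

\medskip\noindent\emph{From secrecy to coherence.}
We use the standard principle that what the environment has not learned
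can be restored \cite{sw}. By Uhlmann's theorem \cite{uhlmann}, if two
pure states have environment marginals within trace distance $\epsilon$,
some unitary on the rest of the system brings the vectors within
distance $\sqrt{2\epsilon}$.

Run the $k$ blocks coherently, controlled on $x$, keeping all random
choices and all oracle outputs. These records are used only as controls,
so the state of the environment is the one just computed. For isolated
$x$ the final joint state is a known function of $x$ and $b=f(x)$. It is
within $O(\sqrt\delta)$ of $\ket x\ket b\ket{\Theta_{x,b}}$, where the
middle register holds $\hat b$ and $\Theta_{x,b}$ is the normalized part
with $\hat b=b$. The environment marginal of $\Theta_{x,b}$ is still
within $O(\delta)$ of $\sigma^{\otimes k}$.

Fix a purification $\Omega$ of $\sigma^{\otimes k}$, padding the
learner's records if necessary. Some unitary $U_{x,b}$ on the records
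takes $\Theta_{x,b}$ to within $O(\sqrt\delta)$ of $\Omega$. It is
determined by $x$, $b$, $\eta$, and the lists. Apply $U_{x,\hat b}$,
controlled on the first two registers. Distinct values of $x$ remain
orthogonal, so for any state $u$ supported on isolated strings the
result is within $O(\sqrt\delta)$ of $W_fu\otimes\Omega$.

We have implemented $W_f$ on isolated strings. By Eq.~(\ref{eq:phase}),
at most $2n$ repetitions implement $P_f$ on them with error
$O(nN^{-2})$. This takes at most $2nk\ell=O(n^6K^6)$ calls.

\medskip\noindent\emph{Search.}
Repeat the following trial $10nMK$ times. Form a set $\mathcal X$ by
including each string independently with probability $1/(2MK)$. If
$1\le|\mathcal X|\le N/(MK)$, run Grover's search for a unique marked
item in $\mathcal X$ with the simulated $P_f$. Test the string it
returns, and keep that string if it passes.

Fix a marked item $x^*$. At most $MK$ strings lie within distance $r$ of
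a marked item. With probability at least $1/(4MK)$, the set $\mathcal X$
contains $x^*$ and none of the others. In that case every string in
$\mathcal X$ is isolated and $x^*$ is the only marked one. The size
condition then holds with probability $1-o(1)$, and the search returns
$x^*$ with probability at least $1/2-o(1)$. A trial thus returns $x^*$
with probability at least $1/(10MK)$. All marked items are returned,
except with probability $Me^{-n}=o(1)$.

Other trials may return arbitrary strings, but the test is valid for
every string. With probability $1-o(1)$ all tests are correct, and we
keep exactly the marked items. The total number of calls is
\begin{equation}
O\left(n^2K^4N/M+n^7K^7\sqrt{NM}\right).
\end{equation}
Since $K^7\le N^{7\alpha/8}$, the theorem follows. \done

\section{Conclusion}\label{sec:conc}

A noiseless quantum learner that knows one example of each label has no
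need to look at the result qubit. Noise that sees only the label costs
it a constant factor in queries at bounded error, provided the oracle
still depends on the concept. In the construction of \cite{css}, which
makes an oracle classical by dephasing it, such a learner loses its
advantage only when the query register is dephased. For skipped calls
and for a depolarized result, a learner without examples pays just once
more, for a classical search.

Noise on the query register is less well understood.
Theorem~\ref{thm:depol} shows that a polynomial speed-up for an
unstructured problem can survive depolarizing noise on both sides of
every qubit. It counts only queries, its threshold is far too small for
practice, and it relies on the marked items being far apart. In a dense
concept, a misdirected query entangles the learner with many unknown
neighboring labels. We do not know whether they can all be erased at a
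comparable cost.

\end{document}
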